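# The Limits of AND/OR Search as a Time-Space Scheme for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mateescu and Dechter state that, on graphical models without determinism, AND/OR Adaptive Caching (**AOC(i)**) simulates Tree Decomposition with Conditioning (**TDC(i)**). We show that this is false for every $i\ge2$. For fixed $i$ and domain size $k$, the worst-case slowdown is $\Theta(k^{i-1})$. If conditioning and decomposition along separators of size $i$ may be nested, then **AOC(j)**, for $j\ge i$, loses a factor of $(j+1)/(j+1-i)$ in the time exponent. This factor is exact, up to an additive term depending on $i$ and $j$. For large domains, the two lower bounds hold for every pseudo tree and every policy for caching by context, with $o(k^{i+1})$ and $o(k^{j+1})$ entries respectively. Finally, we give binary models without determinism and a polynomial cache size for which dynamic variable ordering takes polynomial time, while search along any pseudo tree takes time $n^{\Omega(\log n/\log\log n)}$.

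## 1 Introduction

With unlimited memory and no determinism, AND/OR search and variable elimination do the same work [Mateescu and Dechter, 2005]. This paper asks how much of the agreement between search and inference survives a memory bound.

Mateescu and Dechter [2007] compared three schemes whose tables have at most $i$ variables. They concluded that **AOC(i)** simulates both elimination with conditioning (their Theorem 4) and **TDC(i)** (their Theorem 5). The proof of the second theorem reorders the variables of a separator so that adjacent clusters agree, and treats this as free. However, that order determines how often a cache is purged.

The closest later work is [Deeds *et al.*, 2025]. They study pseudo trees with a modified purging rule, and measure cost by fractional edge covers. In that setting they show that tree decompositions strictly improve on a single pseudo tree, and that a recursive scheme improves on both. The existence of such gaps is therefore their observation. Their separations use particular small queries. We know of no earlier result that determines how large the gaps can be, or whether a better cache policy can close them.

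We answer both questions. Call a search *static* if it follows one pseudo tree.

1. **AOC(i)** simulates **TDC(i)** with slowdown $k^{i-1}$. A graph with $O(i^3)$ variables forces this slowdown up to a factor $O(i^2)$, for every $k\ge2$. On another fixed graph, the time rises from $O(k^{i+2})$ to $\Omega(k^{2i+1})$, which is the largest possible ratio of exponents (Section 4).
2. Against nested conditioning and decomposition with bound $i$, the worst-case asymptotic ratio of exponents for **AOC(j)** is exactly $(j+1)/(j+1-i)$. At equal memory it is $i+1$ (Section 5).
3. For large $k$, no cache policy helps a static search on these examples, even one that knows the future and has almost $k$ times more memory. The examples of Section 5 can be extended so that dynamic variable ordering does help, superpolynomially at a suitable cache size (Section 6).

Bacchus *et al.* [2009] separated dynamic from static orderings using propositional formulas, which have determinism. Our separation holds for strictly positive functions and comes from the memory bound.

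As in [Mateescu and Dechter, 2007], all the algorithms considered are graph based. They do not prune, and they identify subproblems by their contexts.

## 2 Preliminaries

A graphical model has $n$ variables, each with $k\ge2$ values, and a collection of strictly positive functions. The task is to sum their product over all assignments. The *primal graph* $G$ joins variables that occur in a common function. Our examples specify only $G$; one may place any positive function on each edge.

**DEFINITION 1 (pseudo tree, context)** *A* pseudo tree *of $G$ is a rooted tree on its variables in which, of any two adjacent variables, one is an ancestor of the other. We write "above" and "below" for proper ancestor and proper descendant. The* context *$ctx(X)$ consists of the variables above $X$ that have a neighbor at or below $X$.*

We use two immediate facts. Every clique lies on one path from the root. If $z\in ctx(X)$, then $z\in ctx(V)$ for every $V$ that is below $z$ and above $X$.

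The *time* of a search is the number of AND nodes it generates, counting repetitions. Its *space* is the largest number of values stored at once. The *exponent* of an algorithm on a fixed graph is the exponent of $k$ in its time as $k\to\infty$. Logarithms are binary.

## 3 Description of Algorithms

### 3.1 Static AND/OR Search

A static search fixes a pseudo tree and visits its root. A visit to $X$ may be answered from the cache, if the cache has an entry for $X$ and the current values of $ctx(X)$. Otherwise $X$ is *expanded*: for each value of $X$ in turn, the search generates an AND node and visits each child of $X$. When the expansion ends, its result may be stored.

The cache starts empty and holds at most $M$ entries. The decisions to store and to evict are arbitrary, and may be made offline. The order of values and of children may change from one expansion to the next.

All our lower bounds come from the following notion.

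**DEFINITION 2 (persistent set)** *Let $Z$ be a set of variables on a path from the root. It is* $w$-persistent *if, for every $z\in Z$ and every $V$ that is below $z$ and at or above the lowest member of $Z$, either $z\in ctx(V)$, or $ctx(V)$ contains $w$ members of $Z$ that are below $z$.*

For example, $X$ together with any subset of $ctx(X)$ is $w$-persistent for every $w$.

**LEMMA 1** *If the pseudo tree has a $w$-persistent set $Z$, then every static search along it with cache size $M$ takes time at least $(1-|Z|M/k^w)\,k^{|Z|}$.*

**Proof:** Fix an execution, and draw a uniform assignment $x$ to $Z$. Walk down the tree of recursive calls toward the lowest member of $Z$. At an expansion of a variable in $Z$, follow its value in $x$. At any other expansion, follow the value that was tried first. The walk *succeeds* if it reaches an AND node of the lowest member of $Z$. Different successful assignments reach different nodes, so it suffices to bound the probability of failure.

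A failing walk ends at a visit to some $V$ that is answered from the cache. The entry was stored by an earlier expansion of $V$. The call path to that expansion leaves our walk at an expansion of some variable $z$, where it takes an earlier value. Hence $z\in Z$. The two paths agree on $ctx(V)$, so $z\notin ctx(V)$.

By persistence, the entry specifies the values of at least $w$ members of $Z$ below $z$, and it agrees with $x$ on them. Moreover, it was already in the cache when our walk's AND node for $z$ was generated.

Now fix $z$. The contents of the cache at that moment are determined by the values of $x$ at and above $z$. The remaining values of $x$ are uniform. So the probability that the cache then holds such an entry is at most $Mk^{-w}$. A union bound over $z\in Z$ finishes the proof. □

Testing a random path against snapshots of memory is a standard idea in time-space lower bounds; see, e.g., [Beame *et al.*, 2012].

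### 3.2 Adaptive Caching - AOC(i)

**AOC(i)** is a static search with a fixed order of values. It keeps a table for each $X$, indexed by the lowest $i$ variables of $ctx(X)$, or by all of them if there are fewer. The next lowest context variable, if there is one, is the *flag* of $X$. The table is purged whenever the flag is assigned. The space is at most $nk^i$.

The next definition gives the time exactly. It is akin to the relevant ancestors of [Deeds *et al.*, 2025].

**DEFINITION 3 (live set)** *A variable $z$ above $V$ is* dropped at $V$ *if $z\notin ctx(V)$ and at most $i$ members of $ctx(V)$ are below $z$. The set $live(X)$ consists of $X$ and those variables above $X$ that are not dropped at or above $X$.*

**LEMMA 2** ***AOC(i)** generates exactly $k^{|live(X)|}$ AND nodes for $X$.*

**Proof:** We show by induction on depth that there is one node for each assignment to $X$ and its ancestors in which all variables outside $live(X)$ have their first value. These nodes are generated in lexicographic order.

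The claim is clear at the root. The visits to any other $X$ correspond to the AND nodes of its parent. A visit is answered from the table exactly when some earlier visit agrees with it on $ctx(X)$ and, if there is a flag, on all variables at or above the flag. The ancestors left unconstrained by this condition are precisely those dropped at $X$. Hence a visit is expanded exactly when all of these have their first value. □

Let $a_i(G)$ be the minimum of $\max_X|live(X)|$ over all pseudo trees, with $a_i(\emptyset)=0$. This is the best exponent of **AOC(i)** on $G$. Deleting edges cannot enlarge a live set. An $(i+1)$-persistent set $Z$ is contained in the live set of its lowest member, so it forces **AOC(i)** to take time at least $k^{|Z|}$ for every $k\ge2$.

### 3.3 Tree Decomposition with Conditioning - TDC(i)

Take a rooted tree decomposition whose separators have at most $i$ variables. For a cluster $C$, let $S_C$ be its separator with its parent, which is empty at the root. The *cluster graph* $G_C$ is $G[C]$ with each incident separator made into a clique.

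Each cluster has its own pseudo tree $\mathcal T_C$ of $G_C$, in which $S_C$ forms a path starting at the root. **TDC(i)** works from the leaves upward, and computes the message over $S_C$ by running **AOC(i)** on $\mathcal T_C$. Its time is the sum of the times of these runs.

### 3.4 Nested Decomposition and Conditioning - NTDC(i)

Conditioning can create new small separators, so it is natural to decompose again afterward.

**DEFINITION 4 (plan)** *The empty graph has an $i$-plan of depth $0$. Other $i$-plans are built by two rules.*

- Condition: *a plan for $G-v$ of depth $t$ gives a plan for $G$ of depth $t+1$.*
- Split: *let $G=G[U_1]\cup G[U_2]$, where $S=U_1\cap U_2$ has at most $i$ variables. Let $G_1,G_2$ be these two subgraphs with $S$ made into a clique. Plans for $G_1$ and $G_2$ give a plan for $G$, whose depth is the larger of their depths.*

*We write $\nu_i(G)$ for the least depth of an $i$-plan.*

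This parameter is the $(i+1)$-treedepth of [Rambaud, 2025]. Restricting a plan shows that it does not increase on subgraphs.

Algorithm **NTDC(i)** follows a plan and returns a table over an output clique $Q$ with $|Q|\le i$, initially empty. To condition on $v$, it solves $G-v$ with output $Q-v$ for each value of $v$, and accumulates the results. To split, say with $Q\subseteq U_1$, it gives each function to one side containing its scope. It solves $G_2$ with output $S$, adds the resulting function to $G_1$, and solves $G_1$.

No clique is larger than the depth $t$ of the plan. Induction therefore gives time $O(k^t)$ and space $O(k^i)$ for a fixed plan. The recursion is in the spirit of [Allender *et al.*, 2014; Deeds *et al.*, 2025].

### 3.5 Dynamic AND/OR Search

A dynamic search is the usual search with component caching [Bacchus *et al.*, 2009]. A call receives a connected component $U$ of the unassigned variables. It may retrieve an entry indexed by $U$ and the values of the neighbors of $U$. Otherwise it *branches* on any $v\in U$: for each value of $v$, it generates an AND node and calls the components of $U-v$. Storing and evicting are as in Section 3.1.

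## 4 AOC(i) Compared to TDC(i)

**Example 1** Let $i=2$. Consider a cluster with separator $\{a,b\}$ and cliques $\{a,b,y_1,y_2\}$ and $\{a,y_1,y_2,y_3\}$. Along the chain $a,b,y_1,y_2,y_3$, the flag of $y_3$ is $a$. The table of $y_3$ survives the loop over $b$, and the time is $O(k^4)$.

If $a$ and $b$ change places, the table is purged $k^2$ times and the time is $\Theta(k^5)$. A mirror image of the cluster prefers the opposite order. **TDC(2)** can give each cluster the order it prefers, but a single pseudo tree has to choose.

Taking several copies of each cluster defeats every pseudo tree.

**THEOREM 1 (AOC(i) does not simulate TDC(i))** *Let $i\ge2$.*

*a) There is a graph with $O(i^3)$ variables on which **TDC(i)** takes time $O(i^2k^{2i})$ and space $O(i^2k^i)$, while **AOC(i)** takes time at least $k^{3i-1}$ along every pseudo tree.*

*b) There is a graph on which **TDC(i)** takes time $O(k^{i+2})$ and space $O(k^i)$, with constants depending on $i$, while **AOC(i)** takes time at least $k^{2i+1}$ along every pseudo tree.*

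*Both lower bounds hold, divided by two, for every static search with $M\le k^{i+1}/(6i)$.*

**Proof:** By Lemmas 1 and 2, the lower bounds follow if every pseudo tree has an $(i+1)$-persistent set of size $3i-1$ in a), and of size $2i+1$ in b).

*a)* Start with a clique $K$ of size $i$. For each $f\in K$, add $2i-1$ gadgets. A gadget for $f$ has new sets of variables $Y$ and $W$, with $|Y|=i$ and $|W|=i-1$. Its edges make $K\cup Y$ and $\{f\}\cup Y\cup W$ cliques. For $i=2$ the whole graph has 20 variables.

For **TDC(i)**, take the root cluster $K$ and one leaf cluster $K\cup Y\cup W$ per gadget. In a leaf, use the chain $f,\ K-f,\ Y,\ W$. The first variable of $W$ has context $\{f\}\cup Y$, so all of $K-f$ is dropped there. The live sets thus grow by one variable at a time up to $K\cup Y$, and then again up to $\{f\}\cup Y\cup W$. Each of the $O(i^2)$ clusters takes time $O(k^{2i})$. The messages and the tables of one cluster occupy $O(i^2k^i)$ entries.

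Now take any pseudo tree, and let $f$ be the lowest member of $K$. Every new variable of a gadget for $f$ is adjacent to $f$, so it is above or below $f$. If each of these gadgets has a new variable above $f$, then
$$|ctx(f)|\ge(i-1)+(2i-1)=3i-2,$$
which gives the required set.

Otherwise some gadget for $f$ has $Y\cup W$ below $f$. Then $Z=K\cup Y\cup W$ lies on one path and has size $3i-1$. Let $z$ and $V$ be as in Definition 2, with $z\notin ctx(V)$. The clique $\{f\}\cup Y\cup W$ contains the lowest member of $Z$, so $z\in K-f$. Since $z$ is adjacent to all of $Y$, the set $Y$ is above $V$. Hence $ctx(V)$ contains $\{f\}\cup Y$, which consists of $i+1$ members of $Z$ below $z$.

*b)* Again start with $K$. For each ordering $z_1,\dots,z_i$ of $K$, add $i+1$ gadgets. A gadget has new variables $y_1,\dots,y_{i+1}$. They form a clique, and $z_p$ is adjacent to $y_q$ exactly when $q\le p+1$. In particular, $z_i$ is adjacent to all of them.

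For **TDC(i)**, use a root cluster $K$ and one leaf per gadget, with the chain $z_i,\dots,z_1,y_1,\dots,y_{i+1}$. For $q\ge2$,
$$ctx(y_q)=\{z_{q-1},\dots,z_i,\ y_1,\dots,y_{q-1}\},\tag{1}$$
a set of size $i+1$. For $p<q-1$, only $y_1,\dots,y_{q-1}$ in this set are below $z_p$, so $z_p$ is dropped. Every live set therefore has size at most $i+2$.

Now take any pseudo tree, and let $z_1,\dots,z_i$ be the order of $K$ from the top. If each gadget for this ordering has a new variable above $z_i$, then $|ctx(z_i)|\ge2i$ and we are done.

Otherwise take such a gadget whose new variables are all below $z_i$, and let $Z=K\cup\{y_1,\dots,y_{i+1}\}$. Suppose $z\notin ctx(V)$ in Definition 2. As before, $z=z_p$ with $p<i$, and all of $K$ is above $V$. Let $q$ be least such that $y_q$ is at or below $V$. Then $y_q$ is not adjacent to $z_p$, so $q\ge p+2$. The $i+1$ variables on the right of (1) are adjacent to $y_q$, above $V$ and below $z_p$. Thus $Z$ is $(i+1)$-persistent. □

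This refutes Theorem 5 of [Mateescu and Dechter, 2007]. We next show that their construction, which superimposes the pseudo trees of the clusters, loses no more than Theorem 1 requires. A subscript $C$ refers to $\mathcal T_C$ and $G_C$.

**LEMMA 3** *Given a decomposition and pseudo trees as in Section 3.3, there is a pseudo tree $\mathcal T$ of $G$ such that, for every cluster $C$ and every $X\in C\setminus S_C$,*
$$ctx(X)\subseteq ctx_C(X),\qquad live(X)\subseteq live_C(X)\cup\bigl(S_C\setminus\{root(\mathcal T_C)\}\bigr).$$

**Proof:** We may add edges so that all separators are cliques, and assume that the root cluster is nonempty. Start with its pseudo tree and process the other clusters top-down. When $C$ is reached, $S_C$ is a clique of the parent cluster, so it lies on a path of the tree built so far. Hang the subtrees of $\mathcal T_C-S_C$ under the lowest variable of $S_C$, or under the global root if $S_C$ is empty. Variables comparable in $\mathcal T_C$ remain comparable, so the result $\mathcal T$ is a pseudo tree.

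Let $X\in C\setminus S_C$, and let $z$ be above $X$ with a neighbor $v$ at or below $X$. If $v\in C$, the running intersection property gives $z\in C$, and hence $z\in ctx_C(X)$. Otherwise $v$ was introduced at or under some child cluster $D$ of $C$. It then hangs below some $v'\in S_D$ that is at or below $X$. Running intersection gives $z\in S_D$, so $z$ is adjacent to $v'$ and the first case applies. This proves the first inclusion.

For the second, let $R$ be the root of the subtree of $\mathcal T_C-S_C$ containing $X$. There are three observations.

- We have $ctx(R)\subseteq S_C$ and $|S_C|\le i$. So every variable above $R$ and outside $S_C$ is dropped at $R$.
- Suppose $z\in C\setminus S_C$ is dropped at $V$ in $\mathcal T_C$. The path from $z$ to $V$ is the same in both trees, so $z$ is dropped at $V$ in $\mathcal T$.
- Suppose the root $s$ of $\mathcal T_C$ belongs to $S_C$ and is dropped at $V$ in $\mathcal T_C$. Then $s\notin ctx_C(V)$ and $|ctx_C(V)|\le i$. Also $V\notin S_C$, because $S_C$ is a clique. So $s$ is dropped at $V$ in $\mathcal T$.

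Together they give the second inclusion. □

**THEOREM 2 (the corrected simulation)** *Let $i\ge1$. For every execution of **TDC(i)** with time $T$, there is an execution of **AOC(i)** with time at most $k^{i-1}T$. The maximum, over all graphs, of the ratio of their best exponents is $(2i+1)/(i+2)$.*

**Proof:** Each variable lies in $C\setminus S_C$ for exactly one $C$. By Lemma 3 its live set grows by at most $i-1$, so Lemma 2 gives the first claim.

Let $e$ be the exponent of **TDC(i)**. If $e\le i+1$, all contexts have size at most $i$. Then $live(X)=ctx(X)\cup\{X\}$ in $\mathcal T$, and the exponent does not grow. If $e\ge i+2$, the ratio is at most $(e+i-1)/e\le(2i+1)/(i+2)$. Theorem 1b) attains this value for $i\ge2$, and a clique attains it for $i=1$. □

## 5 AOC(j) Compared to NTDC(i)

**Example 2** Let $N=wd$, and take a complete $N$-ary tree with $d$ levels. Replace each node $u$ by a clique $B_u$ of $w$ variables, called a *block*. Join the blocks of each parent and child completely. Call the resulting graph $B(w,d)$.

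Its treewidth is less than $2w$, so with space $O(k^w)$ the exponent is at most $2w$. Search with no cache, taking the blocks from the top, has exponent $wd$.

The next theorem shows that every static search with $o(k^w)$ entries has an exponent no better than with no cache. For **NTDC**, in contrast, the exponent degrades gradually.

**THEOREM 3** *Let $1\le i<w$. Then $\nu_i(B(w,d))\le(w-i)d+2i$. On every graph containing $B(w,d)$ as a subgraph, **AOC(w−1)** takes time at least $k^{wd}$, and every static search with $M\le k^w/(2wd)$ takes time at least $k^{wd}/2$.*

**Proof:** Partition each block as $B_u=A_u\cup K_u$, with $|K_u|=i$. Let $H_u$ be induced by the blocks in the subtree of $u$, together with $K_p$ if $u$ has a parent $p$. To plan $H_u$, condition on $A_u$, and then split off $H_c$ along $K_u$ for each child $c$. At most $2i$ variables remain, and we condition on them. Each level adds $w-i$ to the depth, which gives the first claim.

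For the lower bounds we find a $w$-persistent set of size $wd$ in any pseudo tree. We may assume that every context has fewer than $wd$ variables.

Let $u_1$ be the root of the $N$-ary tree. Given $u_l$ with $l<d$, let $f$ be the lowest variable of $B_{u_l}$. For each child $c$ of $u_l$, the blocks in the subtree of $c$ form a connected graph together with $f$. Suppose a variable of these blocks is not below $f$. On a path from $f$ to it in that graph, the first variable that is not at or below $f$ belongs to $ctx(f)$. This cannot happen for all $N$ children, since they would contribute distinct variables. So some child $u_{l+1}$ has its whole block below $f$.

Let $Z=B_{u_1}\cup\dots\cup B_{u_d}$. These blocks occur one after another on a path. Let $z\in B_{u_l}$ and $V$ be as in Definition 2, with $z\notin ctx(V)$. Let $p$ be least such that $B_{u_p}$ has a variable at or below $V$. That variable is below $z$ and not adjacent to it, so $p\ge l+2$. Then $B_{u_{p-1}}$ is below $z$ and contained in $ctx(V)$. □

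With $w=j+1$ and $d\to\infty$, the ratio of these two exponents tends to $(j+1)/(j+1-i)$. To show that no graph is worse, we merge several levels of a plan into one tree decomposition.

**LEMMA 4** *Suppose $\nu_i(G)\le t$, and let $r\ge0$. Then $G$ has a tree decomposition with sets $A_C\subseteq C$ of size at most $r$ such that:*

*a) each separator $S$ incident with $C$ satisfies $|S|\le i+r-1$ and $|S\setminus A_C|\le i$;*

*b) $\nu_i(G_C-A_C)\le\max(t-r,0)$.*

**Proof:** We use induction on the plan.

*Basis step.* If $r=0$ or $G$ is empty, take one cluster with $A_C=\emptyset$.

*Inductive step.* If the plan conditions on $v$, apply the hypothesis to $G-v$ with $t-1$ and $r-1$. Add $v$ to every cluster and every $A_C$. Separators grow by one variable, while $S\setminus A_C$ and $G_C-A_C$ are unchanged.

If the plan splits along $S$, apply the hypothesis to both sides with $t$ and $r$. On each side the clique $S$ lies in some cluster. Join these two clusters. The new separator is $S$, of size at most $i\le i+r-1$, and no cluster graph gains an edge. □

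**THEOREM 4 (the exact loss)** *For all $1\le i\le j$ and every graph $G$,*
$$\nu_j(G)\ \le\ a_j(G)\ \le\ (j+1)\left\lceil\frac{\nu_i(G)}{j+1-i}\right\rceil .$$
*No bound $a_j(G)\le\rho\,\nu_i(G)+c$, with $c$ independent of $G$, holds for $\rho<(j+1)/(j+1-i)$. The same is true if $a_j(G)$ is replaced by the best exponent of a static search with $o(k^{j+1})$ entries.*

**Proof:** The last two claims follow from Theorem 3.

For the right inequality, put $r=j+1-i$ and use induction on $t=\nu_i(G)$. The case $t=0$ is trivial. Otherwise take the decomposition of Lemma 4, rooted at a nonempty cluster. Its separators have size at most $j$, and $|S_C\cup A_C|\le i+r=j+1$.

Let $\mathcal T_C$ be a chain on $S_C$ and then $A_C\setminus S_C$, followed by an optimal pseudo tree of $G_C-(S_C\cup A_C)$. By the hypothesis, the live sets of this last tree have size at most $(j+1)(\lceil t/r\rceil-1)$. Putting the chain above it does not affect which of its variables are dropped. So Lemma 3, with bound $j$, gives a pseudo tree of $G$ whose live sets have size at most
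$$(j+1)+(j+1)(\lceil t/r\rceil-1).$$

For the left inequality, we use induction on $n$. Take a pseudo tree with root $z$ and live sets of size at most $e$. If $z$ is never dropped, condition on $z$ and separate its subtrees by empty splits. Their live sets have size at most $e-1$.

Otherwise $z$ is dropped at some $V$. Then $S=ctx(V)$ has size at most $j$ and omits $z$. Split the subtree of $V$ from the rest along $S$. Both sides have fewer variables. On the side containing $z$, keep the old tree without that subtree. The new edges in $S$ enlarge no context, by the second fact in Section 2. On the other side, put $S$ in its old order above the subtree of $V$. Live sets in the subtree are unchanged, and those on $S$ have size at most $|S|<e$. The hypothesis applies to both sides. □

Splitting at all separators of a tree decomposition reduces $G$ to its cluster graphs. So the left inequality also shows that the best exponent of **NTDC(i)** is at most that of **TDC(i)**.

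## 6 Static Search Compared to Dynamic Search

In Example 2, a search would like to assign $A_c$ before $K_u$, for each child $c$ of $u$. A pseudo tree that does this for all children at once multiplies their costs. A dynamic search can add them instead. We give it auxiliary *switch* variables, so that it can use one order under the first value of a switch and another order under the remaining values.

**THEOREM 5** *Let $i,r\ge1$ and $d\ge2$, and put $w=i+r$ and $N=wd$. There is a graph containing $B(w,d)$, with at most twice as many variables, on which a dynamic search takes time $O(rN^{d+1}k^{rd+2i+1})$ and space $O(drN^2k^{i+1})$. The constants are absolute.*

**Proof:** Write $B_u=A_u\cup K_u$ as before, so $|A_u|=r$. For each child $c$ of $u$ and each $a\in A_c$, add a switch $g_a$ whose neighbors are exactly $K_u$.

Let $D_c$ consist of the blocks in the subtree of $c$ and the switches attached to them. Suppose $A_u$ is assigned, and let $P$ be the currently assigned part of $A_c$. Then $D_c\setminus P$ is connected and has neighborhood $B_u\cup P$. A *table for $c$* is the set of $k^i$ cache entries for this component, one for each assignment to $K_u$, with the current values on $A_u\cup P$.

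We describe two ways to execute a call on $D_u\setminus A_u$. A *full call* leaves in the cache a table, with $P=\emptyset$, for each child of $u$. A *sweep* assumes that these tables are present. It branches on $K_u$, retrieves the values of the children, and solves the isolated switches. The tables do not depend on the block above $u$, so one full call supports sweeps for all values of that block.

A full call runs Build($L$), where $L$ lists the variables of $A_c$ for all children $c$ of $u$.

```
Build(L)
1  if L is empty then
2      branch on K_u; retrieve the children that have tables;
3      solve every other child c by a full call under the first
       assignment to K_u, and by sweeps under the others;
       store the results as a table for c
4  else let L = (a, L'), with a in A_c; branch on g_a:
5      under the first value of g_a, branch on a:
6          under the first value of a, run Build(L');
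7          under each later value, run Build(L' restricted to A_c);
           keep the k resulting tables for c;
8      under each later value of g_a, branch on K_u;
9          retrieve the children other than c;
10         solve c by branching on a and retrieving from the k tables;
           store the results as a table for c
```

Isolated switches are solved directly, and tables are evicted when no longer needed. The unassigned part of $D_u$ stays connected until all of $K_u$ is assigned, so every branching step is legal.

*The retrievals succeed.* On entry to Build($L$), each child $c$ satisfies one of two conditions:

- $L$ contains all unassigned variables of $A_c$; or
- $L$ contains no variable of $A_c$, and a table for $c$ is cached.

We claim that on exit every child has a table for the assignment in force on entry. We use induction on $|L|$, inside an induction on the height of $u$.

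If $L$ is empty, a child without a table has all of $A_c$ assigned, so line 3 applies to it. Otherwise the entry condition holds in line 6. That line leaves tables for all children other than $c$, and these do not depend on $a$ or $g_a$. So the entry condition holds in line 7, and the retrievals in line 9 succeed. Lines 6 and 7 supply the $k$ tables used in line 10. Since $k\ge2$, line 10 is executed and produces the required table for $c$.

*Time.* Within one full call on $u$, consider the invocations of Build on the empty list. In one of them, all the listed variables have their first value. In each of the others, the later values are confined to a single $A_c$, and only $c$ lacks a table. Each assignment to $A_c$ occurs once in this way. Hence there are at most $Nk^r$ full calls on children, and at most $2Nk^r$ invocations of Build for $u$.

A sweep costs $O(Nrk^{i+1})$. One invocation of Build, excluding nested invocations and full calls, therefore costs $O(N^2rk^{2i+1})$. The cost $F_h$ of a full call on a subtree with $h$ levels satisfies
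$$F_1\le2k^i,\qquad F_h\le Nk^rF_{h-1}+O(N^3rk^{r+2i+1}).$$
The search branches on $A_u$ at the root $u$ and makes $k^r$ full calls. Its time is $O(k^rF_d)=O(rN^{d+1}k^{rd+2i+1})$.

*Space.* At each of the $d$ levels, at most $Nr$ invocations with a nonempty list are active, and each keeps at most $N+k$ tables. An invocation with an empty list keeps at most $N$ tables for children and $N^2$ for grandchildren. Each table has $k^i$ entries, which gives the bound. □

**COROLLARY 1** *There are models with $n$ binary variables and strictly positive pairwise functions, and cache sizes $M=n^{\Theta(1)}$, for which a dynamic search takes time $n^{O(1)}$, while every static search with the same cache size takes time $n^{\Omega(\log n/\log\log n)}$.*

**Proof:** In Theorem 5 take $k=2$, $w=d\lceil\log d\rceil$, $r=5\lceil\log N\rceil$ and $i=w-r$, with $d$ large. Then $n=2^{\Theta(d\log d)}$. Let $M=\lfloor2^w/(2N)\rfloor$.

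Since $dr\le N$ and $2^r\ge N^5$, the dynamic search uses $O(2^w/N^2)$ entries, which is at most $M$. Its time is $2^{O(d\log d)}=n^{O(1)}$. By Theorem 3, every static search takes time at least $2^{wd-1}=n^{\Omega(d)}$, and $d=\Theta(\log n/\log\log n)$. □

The memory bound is essential here. These graphs have treewidth $O(\log n)$, so static search takes polynomial time with a sufficiently large polynomial cache.

## 7 Conclusion

A single pseudo tree does not capture inference under a memory bound, even without determinism. In the worst case, **AOC(i)** loses exactly $i-1$ in the exponent against one level of tree decomposition, and asymptotically a factor of $i+1$ against nested decomposition. For large domains, no other cache policy with $o(k^{i+1})$ entries reduces these worst-case losses. The simulation of elimination with conditioning in [Mateescu and Dechter, 2007] is unaffected.

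Our lower bounds concern search that caches by context, and we do not claim that **NTDC(i)** is optimal among all algorithms. Theorem 5 also relies on the added switch variables. It remains open whether dynamic search with $O(k^{i+1})$ entries comes within a constant factor of the exponent $\nu_i(G)$ on every graph, with the constant independent of $i$.
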